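\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Global Product Structure\\ and Neyman Orthogonal Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

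\begin{document}
\maketitle

\begin{abstract}
The passage from influence functions to Neyman orthogonal estimating functions rests on a product structure between target and nuisance, which is usually assumed or checked locally in examples. We study the strongest form of this property: coordinates on the whole model in which target and nuisance are variation independent and the ordinary likelihood score is already Neyman orthogonal. For vector-valued targets such coordinates generally do not exist, even locally. We prove that they exist globally for the marginal causal parameters of the nonparametric longitudinal model with bounded log-densities. The target may be any finite list of counterfactual means, or the entire counterfactual law of an outcome process. The nuisance has a closed form and is unique up to relabeling. In these coordinates the log-likelihood satisfies an exact double robustness identity. As a result, maximum likelihood in a marginal structural model is doubly robust, and is efficient under the usual product-rate condition, with no correction step. Conversely, the identity holds only for targets that are linear in the g-formula, up to relabeling. Global variation independence, though not orthogonality, extends to targets defined by estimating equations. We illustrate the results with the average treatment effect and with structural nested mean models.
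\end{abstract}

\section{Introduction}

Double/debiased machine learning \citep{chernozhukov2018} is built on estimating functions whose expectation is insensitive, to first order, to errors in a nuisance parameter. \citet{chen2026} recently made precise how this property, \emph{Neyman orthogonality}, corresponds to pathwise differentiability. Their route from influence functions to orthogonality uses a \emph{local product structure}, implicit in \citet{vdlrobins2003}: there must be regular submodels that move the target and the nuisance separately. They verify it by hand for the average treatment effect and the partially linear model. They leave open how to construct such submodels systematically, in particular for targets defined by implicit equations.

The best possible answer would be one system of coordinates on the whole model with two properties. Every value of the target could be combined with every value of the nuisance, and the likelihood score for the target would be Neyman orthogonal everywhere. Coordinate submodels would then be straight lines, and debiased estimation would be ordinary maximum likelihood.

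Each property has its own literature. In causal inference, the lack of variation independence lies behind the g-null paradox \citep{robinswasserman1997}. Variation independent nuisances have been found for relative risks and risk differences \citep{richardson2017}, for multiplicative structural nested models \citep{wang2023}, and for marginal structural models, through the frugal parameterization of \citet{evansdidelez2024}. These constructions do not make the score orthogonal. Orthogonal parameterizations go back to \citet{coxreid1987} and earlier. They exist locally for a scalar target, but for a vector target they must satisfy integrability conditions that usually fail. The main exception is the mixed parameterization of an exponential family \citep{barndorff1978,amari2000}, which \citet{fitzmaurice1993} used to obtain robust likelihood inference for marginal regressions. \citet{loutchko2026} relate mixed coordinates to Neyman orthogonalization in finite dimensions. \citet{walker2023} exploits an orthogonal parameterization of the partially linear model and asks how far the approach extends. Targeted learning \citep{vdlrubin2006} instead builds submodels around an initial estimate, either locally or along a curve defined by a differential equation \citep{vdlgruber2016}.

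We show that, for marginal causal parameters, both properties can be had at once and globally. Write the density of a longitudinal observation as $p=WQ$, where $W$ is the product of the treatment densities and $Q$ is the product of the remaining conditional densities. There are two fixed linear projections $\Delta$ and $\Gamma$ such that the target is $\Gamma Q$, up to a constant, and the right nuisance is
\[
\eta=(I-\Gamma)\,\Delta\,(W\log Q).
\]
The forward direction (Theorems~\ref{thm:product} and~\ref{thm:identity}) shows that the target, $\eta$ and $W$ are smooth global product coordinates, and that the log-likelihood in these coordinates is exactly doubly robust. It allows any number of periods, arbitrary treatment, covariate and outcome spaces, and an infinite-dimensional target. The reverse direction (Theorem~\ref{thm:reverse}) shows that no other nuisance is orthogonal and that only linear targets satisfy the identity. Theorem~\ref{thm:mle} gives the consequences for maximum likelihood, and Theorem~\ref{thm:implicit} gives global product structure for implicitly defined targets.

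\section{Background}

One observation is $Z=(A_1,L_1,\dots,A_K,L_K)$, where $A_k$ is a treatment and $L_k=(X_k,Y_k)$ consists of covariates and outcomes. Each of $A_k$, $X_k$ and $Y_k$ takes values in an arbitrary probability space, possibly a single point. Let $\lambda$ be the product of these $3K$ reference measures. All $L_q$ norms and the inner product $\ip{u}{v}=\int uv\,d\lambda$ refer to $\lambda$. Put $L_+=\{u>0:\log u\in L_\infty\}$. The model $\cP$ is the set of all probability densities in $L_+$.

\emph{Smooth} means infinitely Fr\'echet differentiable in the $L_\infty$ norm. A \emph{regular submodel} is a path in $\cP$ that is differentiable in quadratic mean and has uniformly bounded log-densities. We write $\E_0$ for expectation under the true law $P_0$.

\subsection{Designs and Outcome Kernels}

For $0\le i\le 2K$, let $\cF_i$ be generated by the first $i$ entries of $Z$. Thus $\cF_{2k-1}$ ends with $A_k$ and $\cF_{2k}$ ends with $L_k$. Let $\cG_i\subset\cF_i$ be generated by the same variables with the $X$'s omitted, and let $\cG=\cG_{2K}$. Write $\lambda_i u=\E_\lambda[u\mid\cF_i]$. Conditional expectations under $\lambda$ given any of these $\sigma$-fields integrate out coordinates of a product measure, so they commute.

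Every $p\in\cP$ factors as $p=WQ$, where
\[
W=\prod_{k=1}^K\pi_k,\quad \pi_k=\frac{\lambda_{2k-1}p}{\lambda_{2k-2}p},
\qquad
Q=\prod_{k=1}^K q_k,\quad q_k=\frac{\lambda_{2k}p}{\lambda_{2k-1}p}.
\]
We call $W$ the \emph{design} and $Q$ the \emph{outcome kernel}, and denote their ranges by $\cW$ and $\cQ$. The map $(W,Q)\mapsto WQ$ is a smooth bijection from $\cW\times\cQ$ to $\cP$ with smooth inverse. With $W_k=\pi_1\cdots\pi_k$ we have $\lambda_{2k}W=\lambda_{2k-1}W=W_k$. Under consistency and sequential randomization, $W'Q$ is the density that would be observed under a different design $W'$. This is the g-formula of \citet{robins1986}.

Define
\[
\Delta=\sum_{k=1}^K(\lambda_{2k}-\lambda_{2k-1}),\qquad \cD=\Delta L_\infty .
\]
The operator $\Delta$ is an orthogonal projection in $L_2$ and is bounded on $L_1$ and $L_\infty$. An outcome kernel is a density all of whose factors $\pi_k$ equal one, and a design is a density all of whose factors $q_k$ equal one. Therefore
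\begin{equation}\label{eq:affine}
\cQ=(1+\cD)\cap L_+,\qquad \cW=\{W\in L_+:\ip{W}{1}=1,\ \Delta W=0\}.
\end{equation}
Both are open convex subsets of closed affine subspaces of $L_\infty$.

\subsection{Linear Targets}

\begin{assumption}[Linear target]\label{ass:target}
The target is $\beta(Q)=1+\Gamma(Q-1)$, where $\Gamma$ is one of the following.
\begin{enumerate}
\item[(M)] \textbf{Marginal law.} $\Gamma=\E_\lambda[\,\cdot\mid\cG]$.
\item[(V)] \textbf{Vector of means.} $\Gamma$ is the $L_2$ projection onto the span of $\Delta u_1,\dots,\Delta u_d$, for given $u_1,\dots,u_d\in L_\infty$.
\end{enumerate}
\end{assumption}

In case (M), $\beta(Q)$ is $Q$ with the covariates integrated out. It is the density of the counterfactual process $(Y_1,\dots,Y_K)$ as a function of the treatment sequence, and a marginal structural model \citep{robins2000} is a model for it. Effect modifiers are accommodated by placing them in $A_1$.

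In case (V), $\ip{u_j}{Q}=\ip{u_j}{1}+\ip{\Delta u_j}{Q-1}$, so $\beta(Q)$ is an affine relabeling of the vector $(\ip{u_j}{Q})_{j\le d}$. Taking $u_j$ to be a bounded outcome times the bounded density of a known treatment regime gives the counterfactual mean under that regime. The regime may be static, dynamic or stochastic.

In both cases $\Gamma$ is a bounded, self-adjoint projection of $\cD$ into itself. Put
\[
F=\Gamma\cD,\qquad \cH=\{h\in\cD:\Gamma h=0\},\qquad \cB=\beta(\cQ).
\]
Then $\cD=F\oplus\cH$, the two summands are closed and orthogonal, and $\cB$ is an open convex subset of $1+F$. Two kernels have the same target exactly when their difference lies in $\cH$. In case (M), $\cB$ consists of \emph{all} outcome kernels that do not involve the covariates.

\subsection{Global Product Structure}

\begin{definition}[Global product structure]\label{def:product}
A \emph{global product structure} for a target $\beta$ with range $\cB$ is a map $\zeta$ onto a Banach manifold $\mathcal K$ such that $(\beta,\zeta):\cP\to\cB\times\mathcal K$ is a smooth bijection with smooth inverse $(b,z)\mapsto p_{b,z}$. The \emph{target score} in direction $r$ is
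\[
m_r(Z;b,z)=\frac{d}{dt}\log p_{b+tr,z}(Z)\Big|_{t=0}.
\]
The structure is \emph{orthogonal} if every target score is Neyman orthogonal at every $P_0$, that is, if $z\mapsto\E_0[m_r(Z;\beta(P_0),z)]$ has derivative zero at $\zeta(P_0)$.
\end{definition}

Smooth curves in $\cP$ are locally regular submodels with bounded scores. A global product structure therefore supplies the coordinate submodels of \citet{chen2026} at every point. Differentiating $\int m_r\,p_{b,z}\,d\lambda=0$ in $z$ shows that orthogonality is equivalent to the following condition: target scores are uncorrelated with the score of every smooth curve along which $\beta$ is constant.

\subsection{Dual Coordinates and Influence Functions}

For a design $W$, define $T_W:\cQ\to\cD$ by $T_W(Q)=\Delta(W\log Q)$.

\begin{lemma}[Dual coordinates]\label{lem:dual}
The map $T_W$ is a bijection. Given $\theta\in\cD$, put $\theta_k=(\lambda_{2k}-\lambda_{2k-1})\theta$. The factors of $T_W^{-1}(\theta)$ are obtained for $k=K,\dots,1$ from
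\begin{equation}\label{eq:recursion}
q_k\ \propto\ \exp\bigg\{\frac{\theta_k-\sum_{j>k}\lambda_{2k}(W_j\log q_j)}{W_k}\bigg\},\qquad \lambda_{2k-1}q_k=1 .
\end{equation}
The map $(\theta,W)\mapsto\log T_W^{-1}(\theta)$ is smooth. It and each of its derivatives in $\theta$ are bounded on sets where $\|\theta\|_\infty$ and $\|\log W\|_\infty$ are bounded. (Proof in Appendix~\ref{app:dual}.)
\end{lemma}

Fix $p=WQ$ and write $\E_Q$ for expectation under $Q\,d\lambda$. For $f\in\cD$ define
\begin{equation}\label{eq:score}
s_f=\sum_{k=1}^K\sigma_k,\qquad \sigma_k=\frac{M_{2k}-M_{2k-1}}{W_k},\qquad M_i=\E_Q[f\mid\cF_i].
\end{equation}

\begin{lemma}[Scores of dual coordinates]\label{lem:score}
For every $f\in\cD$:
\begin{enumerate}
\item $Qs_f\in\cD$ and $\Delta(Ws_f)=f$. Hence the derivative of $T_W^{-1}$ at $T_W(Q)$ is $f\mapsto Qs_f$.
\item The functional $p\mapsto\ip{f}{Q}$ is pathwise differentiable with influence function $s_f$.
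\end{enumerate}
(Proof in Appendix~\ref{app:score}.)
\end{lemma}

Part 2 is the familiar influence function of the g-formula \citep{vdlrobins2003,bangrobins2005}. Part 1 says that all of these influence functions are coordinate vector fields of a single chart. This is why the integrability obstruction disappears.

\section{Orthogonal Global Product Structure}

For a linear target we take the nuisance to be the pair $(\eta,W)$, where
\begin{equation}\label{eq:eta}
\eta(p)=(I-\Gamma)\,\Delta(W\log Q)\in\cH .
\end{equation}
Section~\ref{sec:forward} shows that this is an orthogonal global product structure, and Section~\ref{sec:reverse} proves the converse statements. Sections~\ref{sec:mle} and~\ref{sec:implicit} treat estimation and implicit targets. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$, on $\Gamma$ and on a stated bound $B$.

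\subsection{Linear Targets Admit an Orthogonal Product Structure}\label{sec:forward}

The main difficulty is to show that every target value can be combined with every nuisance value. When the target is infinite-dimensional, this requires two estimates in the supremum norm.

\begin{lemma}[The covariance operator is invertible]\label{lem:linear}
Let Assumption~\ref{ass:target} hold and let $\|\log Q\|_\infty,\|\log W\|_\infty\le B$. Then $\Sigma f=\Gamma(Qs_f)$ defines an isomorphism of $F$, and $\|f\|_\infty\le C\|\Sigma f\|_\infty$. (Proof in Appendix~\ref{app:linear}.)
\end{lemma}

\begin{lemma}[A priori bound]\label{lem:apriori}
Let Assumption~\ref{ass:target} hold. Let $h\in\cH$, $W\in\cW$ and $Q^\circ\in\cQ$ satisfy $\|h\|_\infty,\|\log W\|_\infty,\|\log Q^\circ\|_\infty\le B$. If $f\in F$ and $\beta(T_W^{-1}(h+f))=\beta(Q^\circ)$, then $\|f\|_\infty\le C$. (Proof in Appendix~\ref{app:apriori}.)
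\end{lemma}

\begin{theorem}[Global product structure]\label{thm:product}
Under Assumption~\ref{ass:target}, the map
\[
(\beta,\eta,W):\ \cP\longrightarrow\cB\times\cH\times\cW
\]
is a smooth bijection with smooth inverse.
\end{theorem}

\begin{proof}
\textbf{Injectivity.} Suppose $WQ$ and $WQ'$ have the same image. Then $Q-Q'\in\cH$ and $T_W(Q)-T_W(Q')\in F$, so
\[
\int W\,(Q-Q')\log\frac{Q}{Q'}\,d\lambda=\ip{T_W(Q)-T_W(Q')}{Q-Q'}=0 .
\]
The integrand is positive wherever $Q\ne Q'$. Hence $Q=Q'$.

\textbf{Surjectivity.} Fix $h\in\cH$, $W\in\cW$ and $Q^\circ\in\cQ$. Define $\Psi(f)=\beta(T_W^{-1}(h+f))$ for $f\in F$. We must show that $\Psi$ takes the value $\beta(Q^\circ)$. By Lemma~\ref{lem:score}, the derivative of $\Psi$ at $f$ is the operator $\Sigma$ computed at $T_W^{-1}(h+f)$. By Lemma~\ref{lem:linear} and the inverse function theorem, $\Psi$ is a local diffeomorphism. It is injective by the first step, so it is a diffeomorphism onto an open subset of $\cB$.

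Let $Q_t^\circ=(1-t)T_W^{-1}(h)+tQ^\circ$ and $b_t=\beta(Q^\circ_t)$ for $t\in[0,1]$. The functions $\log Q_t^\circ$ are uniformly bounded. The set $J=\{t:b_t\in\Psi(F)\}$ is open in $[0,1]$ and contains $0$. Suppose $[0,t^*)\subset J$, and put $f_t=\Psi^{-1}(b_t)$. Lemma~\ref{lem:apriori} bounds $f_t$ uniformly, and Lemma~\ref{lem:dual} then bounds $\log T_W^{-1}(h+f_t)$. By Lemma~\ref{lem:linear}, the derivative $\dot f_t=\Sigma^{-1}(b_1-b_0)$ is uniformly bounded. So $f_t$ converges in $F$ as $t\uparrow t^*$, and $t^*\in J$. It follows that $J=[0,1]$.

\textbf{Smoothness.} By Lemma~\ref{lem:dual}, $(f,h,W)\mapsto W\,T_W^{-1}(h+f)$ is a diffeomorphism from $F\times\cH\times\cW$ onto $\cP$. In this chart our map is $(f,h,W)\mapsto(\Psi(f),h,W)$, where $\Psi$ also depends smoothly on $(h,W)$. Its derivative is block triangular with invertible diagonal blocks. The inverse function theorem completes the proof.
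\end{proof}

Write $Q(b,h,W)$ for the outcome kernel with coordinates $(b,h,W)$. Write $(\beta_0,\eta_0,W_0)$ for the coordinates of the true density $p_0=W_0Q_0$.

\begin{theorem}[The likelihood is orthogonal and doubly robust]\label{thm:identity}
Let Assumption~\ref{ass:target} hold. Fix any working nuisance $(h,W)\in\cH\times\cW$, and put $Q_b=Q(b,h,W)$ and $Q^*=Q_{\beta_0}$.
\begin{enumerate}
\item \textbf{Likelihood identity.} For every $b\in\cB$,
\begin{equation}\label{eq:identity}
\E_0\Big[\log\frac{Q^*}{Q_b}\Big]
=\KL(W_0Q^*\,\|\,W_0Q_b)+\int (W_0-W)(Q_0-Q^*)\log\frac{Q^*}{Q_b}\,d\lambda .
\end{equation}
In particular, $\beta_0$ is the unique maximizer of $b\mapsto\E_0[\log Q_b]$ if $W=W_0$ or if $Q^*=Q_0$.
\item \textbf{Neyman orthogonality.} For every $r\in F$,
\begin{equation}\label{eq:bias}
\E_0[m_r(Z;\beta_0,h,W)]=\int (W_0-W)(Q_0-Q^*)\,m_r(\cdot\,;\beta_0,h,W)\,d\lambda ,
\end{equation}
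and the product structure is orthogonal.
\item \textbf{Scores are influence functions.} At every $p\in\cP$, the target score $m_r$ equals $s_f$ with $f=\Sigma^{-1}r$. This is the influence function of $\ip{f}{\beta}$ at $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u=\log(Q^*/Q_b)$. The two kernels share the nuisance $h$, so $\Delta(Wu)\in F$. The kernels $Q_0$ and $Q^*$ share the target $\beta_0$, so $Q_0-Q^*\in\cH$. Hence $\ip{Wu}{Q_0-Q^*}=0$. Subtracting this from the last term of
\[
\E_0[u]=\int W_0Q^*u\,d\lambda+\int W_0(Q_0-Q^*)u\,d\lambda
\]
gives \eqref{eq:identity}.

Differentiate \eqref{eq:identity} in $b$ at $\beta_0$. The divergence is minimized there, so its derivative vanishes and we obtain \eqref{eq:bias}. Since $Q^*$ is smooth in $(h,W)$ and equals $Q_0$ at $(\eta_0,W_0)$, the right side of \eqref{eq:bias} is $O(\|h-\eta_0\|_\infty^2+\|W-W_0\|_\infty^2)$. This proves orthogonality.

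Finally, moving $b$ in direction $r$ at a fixed nuisance moves $T_W(Q)$ in direction $f=\Sigma^{-1}r$. Part 3 follows from Lemma~\ref{lem:score}, because $\ip{f}{\beta(Q)}=\ip{f}{Q}$ for $f\in F$.
\end{proof}

\begin{remark}[Randomized trials]
Suppose the design is known. Combine any correct model for $\beta$ with any working family for $\eta$. By Theorem~\ref{thm:product} the two are compatible, so no choice of working family can exclude a null hypothesis about $\beta$. By Theorem~\ref{thm:identity}, every maximizer of the expected log-likelihood has $\beta=\beta_0$, however wrong the working family is.
\end{remark}

\begin{remark}[Least favorable submodels]
Through any $WQ$ passes the submodel $f\mapsto W\,T_W^{-1}(T_W(Q)+f)$, $f\in F$, which is computed by one backward pass of \eqref{eq:recursion}. At each of its points, its scores are exactly the influence functions of the linear functionals $\ip{f}{\beta}$. It is thus a universal least favorable submodel in the sense of \citet{vdlgruber2016}, given in closed form and having the full dimension of the target.
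\end{remark}

\begin{remark}[Antecedents of the proof]
For fixed $W$, the map $T_W$ is the gradient of $Q\mapsto\int WQ\log Q\,d\lambda$. Thus \eqref{eq:eta} is a mixed coordinate, and \eqref{eq:identity} with $W=W_0$ is a Pythagorean identity of the kind studied by \citet{csiszar1975}. On a finite sample space, Theorem~\ref{thm:product} can be obtained from \eqref{eq:affine} by classical convex duality. The affine description \eqref{eq:affine} and recursions like \eqref{eq:recursion} appear in work on maximum causal entropy \citep{ziebart2010}. The strategy of combining local inversion in $L_\infty$ with an a priori bound follows the treatment of Schr\"odinger systems by \citet{carlier2020}. Their estimates do not cover our system, in which the unknown $f_k$ enters as $\exp(f_k/W_k)$ with a history-dependent exponent and the periods are coupled in both directions of time. Lemmas~\ref{lem:linear} and~\ref{lem:apriori} handle these two features.
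\end{remark}

\subsection{Orthogonality Determines the Nuisance, and the Identity Forces Linearity}\label{sec:reverse}

\begin{theorem}[Converse]\label{thm:reverse}
\leavevmode
\begin{enumerate}
\item \textbf{Uniqueness.} Under Assumption~\ref{ass:target}, every orthogonal global product structure $\zeta$ is a one-to-one function of $(\eta,W)$.
\item \textbf{Linearity.} Let $\beta$ be an arbitrary function on $\cQ$. Suppose there are a design $W$ and kernels $Q_b$ with $\beta(Q_b)=b$, one for each $b\in\beta(\cQ)$, such that
\begin{equation}\label{eq:pyth}
\int WQ\log\frac{Q_{\beta(Q)}}{Q_b}\,d\lambda=\KL(WQ_{\beta(Q)}\,\|\,WQ_b)\qquad\text{for all $Q$ and $b$}.
\end{equation}
Then $\beta$ is a one-to-one function of a family of means $\ip{u}{Q}$ with $u\in L_\infty$.
\end{enumerate}
Consequently, a smooth $\beta:\cQ\to\R^d$ with surjective derivative satisfies \eqref{eq:pyth} for some $W$ and $(Q_b)$ if and only if it is a one-to-one function of a target of type (V).
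\end{theorem}

\begin{proof}
\textbf{Part 1.} Move $b$ along a segment in $\cB$ with $\zeta$ fixed. At a point $WQ$ of this curve the score is $\dot W/W+\dot Q/Q$. The curves $t\mapsto(W+t\dot W)Q$ and $t\mapsto W(Q+t\delta)$, with $\delta\in\cH$, keep $\beta$ constant. Orthogonality to the first gives
\[
0=\int \frac{Q\dot W^2}{W}\,d\lambda+\ip{\dot W}{\dot Q}.
\]
The last term is zero by \eqref{eq:affine}, so $\dot W=0$. Orthogonality to the others gives $\ip{\Delta(W\dot Q/Q)}{\delta}=0$ for all $\delta\in\cH$, which says $\dot\eta=0$. Since $\cB$ is convex, each level set of $\zeta$ lies inside a level set of $(\eta,W)$. Both sets are mapped bijectively onto $\cB$ by $\beta$, so they coincide.

\textbf{Part 2.} Fix a value $b_*$ and put $u_b=W\log(Q_b/Q_{b_*})$. Subtracting \eqref{eq:pyth} for $b$ from \eqref{eq:pyth} for $b_*$ gives $\ip{u_b}{Q}=\ip{u_b}{Q_{\beta(Q)}}$. So these means depend on $Q$ only through $\beta(Q)$. Conversely, suppose they all agree at two kernels with targets $a$ and $a'$. Then
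\[
0=\ip{u_a-u_{a'}}{Q_a-Q_{a'}}=\int W(Q_a-Q_{a'})\log\frac{Q_a}{Q_{a'}}\,d\lambda,
\]
so $Q_a=Q_{a'}$ and $a=a'$.

For the last statement, sufficiency is \eqref{eq:identity} with $W=W_0$. For necessity, Part 2 shows that the level set through $Q$ is $\cQ\cap(Q+N)$, where $N=\{\delta\in\cD:\ip{u_b}{\delta}=0\text{ for all }b\}$. By the implicit function theorem, $N$ is the kernel of the derivative of $\beta$ and has codimension $d$. Hence the functions $\Delta u_b$ span a space of dimension $d$.
\end{proof}

\begin{remark}[The covariate law must move]
The frugal parameterization \citep{evansdidelez2024} holds the law of treatments and covariates fixed as the target varies. Along a level set of $(\eta,W)$ the covariate law generally changes; see \eqref{eq:ate} below. By Part 1, this change is necessary for orthogonality.
\end{remark}

\subsection{Maximum Likelihood in Marginal Structural Models}\label{sec:mle}

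We now take the target to be of type (M). Let $Z_1,\dots,Z_n$ be independent draws from $P_0$, with empirical measure $\Pn$.

\begin{assumption}[Pilot estimates]\label{ass:pilot}
The estimates $\widehat W\in\cW$ and $\widehat Q\in\cQ$ are independent of the sample. The logarithms of $\widehat W$, $\widehat Q$, $W_0$, $Q_0$ and of every member of the candidate class $\cR\subset\cB$ are bounded in absolute value by $B$.
\end{assumption}

Put $\widehat\eta=\eta(\widehat W\widehat Q)$, and let $\widehat\beta$ maximize $\Pn\log Q(b,\widehat\eta,\widehat W)$ over $b\in\cR$.

\begin{theorem}[Maximum likelihood needs no correction]\label{thm:mle}
Let Assumption~\ref{ass:pilot} hold.
\begin{enumerate}
\item If $\cR$ is finite, then with probability at least $1-\alpha$,
\[
\|\widehat\beta-\beta_0\|_2^2\le C\Big\{\min_{b\in\cR}\|b-\beta_0\|_2^2+\frac{\log(2|\cR|/\alpha)}{n}+\|\widehat W-W_0\|_\infty^2\,\|\widehat Q-Q_0\|_2^2\Big\}.
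\]
\item Let $\cR=\{b_\gamma:\gamma\in\Theta\}$, where $\Theta\subset\R^d$ is compact and convex and $\gamma\mapsto b_\gamma$ is smooth and injective near $\Theta$. Suppose $\beta_0=b_{\gamma_0}$ for an interior point $\gamma_0$ at which the derivative is injective. Write $\widehat\beta=b_{\widehat\gamma}$ and $r_n=\|\widehat W-W_0\|_2\,\|\widehat Q-Q_0\|_2$. Then
\[
|\widehat\gamma-\gamma_0|=O_P(n^{-1/2}+r_n).
\]
If both pilots are consistent in $L_2$ and $r_n=o_P(n^{-1/2})$, then
\[
\widehat\gamma-\gamma_0=\E_0[m m^\top]^{-1}\,\Pn m+o_P(n^{-1/2}),
\]
where $m$ is the efficient score for $\gamma$ in the model $\{p\in\cP:\beta(p)\in\cR\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on the pilots. Use the notation of Theorem~\ref{thm:identity} with $(h,W)=(\widehat\eta,\widehat W)$, and put $\ell_b=\log(Q_b/Q^*)$ and $d_b=\|b-\beta_0\|_2$. By Lemmas~\ref{lem:dual} and~\ref{lem:apriori}, $\log Q_b$ is bounded by $C$ for $b\in\cR\cup\{\beta_0\}$. Each divergence below is therefore comparable to the squared $L_2$ distance between the kernels, and also between their logarithms.

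We record two facts. First, $b-\beta_0=\Gamma(Q_b-Q^*)$ and $\Delta(\widehat W\ell_b)\in F$. These give $d_b\le C\|\ell_b\|_2$ and
\[
c\|\ell_b\|_2^2\le\ip{\widehat W\ell_b}{Q_b-Q^*}=\ip{\Delta(\widehat W\ell_b)}{b-\beta_0}\le C\|\ell_b\|_2\,d_b .
\]
So $\|\ell_b\|_2$ is comparable to $d_b$. Second, $\widehat Q=Q_{\beta(\widehat Q)}$. Applying \eqref{eq:identity} with $\widehat WQ_0$ in the role of the truth gives
\[
\KL(\widehat WQ_0\|\widehat W\widehat Q)=\KL(\widehat WQ_0\|\widehat WQ^*)+\KL(\widehat WQ^*\|\widehat W\widehat Q).
\]
Hence $\|Q^*-Q_0\|_2\le C\|\widehat Q-Q_0\|_2$.

\textbf{Part 1.} Let $r=\|\widehat W-W_0\|_\infty\|\widehat Q-Q_0\|_2$ and $x=\log(2|\cR|/\alpha)/n$. The two facts and \eqref{eq:identity} yield
\[
c\,d_b^2-Cr\,d_b\le-\E_0[\ell_b]\le C\,d_b^2+Cr\,d_b .
\]
By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ we have $|\Pn\ell_b-\E_0\ell_b|\le C(d_b\sqrt x+x)$ for all $b\in\cR$. Since $\Pn\ell_{\widehat\beta}\ge\Pn\ell_b$, it follows that $d_{\widehat\beta}^2\le C(d_b^2+x+r^2)$ for every $b\in\cR$.

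\textbf{Part 2.} Constants may now depend on the family $(b_\gamma)$ and on $\gamma_0$. Write $\ell_\gamma$ for $\ell_{b_\gamma}$. Implicit differentiation and Lemmas~\ref{lem:dual}, \ref{lem:linear} and~\ref{lem:apriori} bound the first three derivatives of $\gamma\mapsto\ell_\gamma$ in $L_\infty$ by $C$. The gradients thus form a bounded class that is Lipschitz in a finite-dimensional parameter. For such a class, $\sup_\gamma|(\Pn-P_0)\nabla\ell_\gamma|=O_P(n^{-1/2})$ \citep[Example~19.7 and Corollary~19.35]{vdv1998}. By compactness, $d_{b_\gamma}\ge c|\gamma-\gamma_0|$. Using $\|\ell_\gamma\|_\infty\le C|\gamma-\gamma_0|$ in \eqref{eq:identity}, we get
\[
0\le\Pn\ell_{\widehat\gamma}\le-c|\widehat\gamma-\gamma_0|^2+\{Cr_n+O_P(n^{-1/2})\}\,|\widehat\gamma-\gamma_0| .
\]
This is the stated rate.

Let $\widehat m=\nabla\ell_{\gamma_0}$, and let $m$ be the same score computed at the true nuisance. By Part 3 of Theorem~\ref{thm:identity}, $m$ is orthogonal to the score of every regular submodel along which $\beta$ is constant. It is also the score of a submodel that moves $\gamma$, so it is the efficient score. Its components are linearly independent, because $\Gamma(Q_0m)=\nabla b_{\gamma_0}$.

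To compare $\widehat m$ with $m$, work with one component. Put $\widehat\delta=Q^*\widehat m$, $\delta=Q_0m$, $\widehat\omega=\widehat W/Q^*$ and $\omega=W_0/Q_0$. Then $\widehat\delta-\delta\in\cH$, while $\Delta(\widehat\omega\widehat\delta)$ and $\Delta(\omega\delta)$ lie in $F$. Therefore
\[
\ip{\widehat\omega(\widehat\delta-\delta)}{\widehat\delta-\delta}=\ip{(\omega-\widehat\omega)\delta}{\widehat\delta-\delta}.
\]
So $\|\widehat\delta-\delta\|_2\le C\|\widehat\omega-\omega\|_2$, and $\|\widehat m-m\|_2=o_P(1)$ when the pilots are consistent. Together with \eqref{eq:bias} and Chebyshev's inequality, this gives $\Pn\widehat m=\Pn m+o_P(n^{-1/2})$. The information identity under $\widehat WQ^*$ gives
\[
\Pn\nabla^2\ell_{\gamma_0}=-\int\widehat m\widehat m^\top\,\widehat WQ^*\,d\lambda+o_P(1)=-\E_0[mm^\top]+o_P(1).
\]
With probability tending to one, $\widehat\gamma$ is interior and $\Pn\nabla\ell_{\widehat\gamma}=0$. A Taylor expansion of this equation about $\gamma_0$ finishes the proof.
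\end{proof}

Part 1 covers continuous treatments and outcomes, for which the value of $\beta$ at a point is not pathwise differentiable. Guarantees of this form are usually obtained by adding an influence function correction to a loss or a moment condition \citep{foster2023,kennedy2023}. Here the criterion is the log-likelihood of a distribution that satisfies the marginal structural model exactly.

\subsection{Targets Defined by Estimating Equations}\label{sec:implicit}

Many targets are not linear but solve an equation that is linear in $Q$. Examples include ratios of counterfactual means, projection coefficients and the parameters of structural nested models.

\begin{assumption}[Implicit target]\label{ass:implicit}
The map $b\mapsto u_b\in L_\infty^d$ is smooth on an open subset of $\R^d$. For every $Q\in\cQ$, the equation $\ip{u_b}{Q}=0$ has exactly one root $b=\beta(Q)$. At this root, $\partial_b\ip{u_b}{Q}$ is nonsingular and the components of $\Delta u_b$ are linearly independent.
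\end{assumption}

Given the other conditions, the last one says that the derivative of $\beta$ is surjective. This is necessary for any product structure.

\begin{theorem}[Product structure for implicit targets]\label{thm:implicit}
Under Assumption~\ref{ass:implicit}, $\cB=\beta(\cQ)$ is open, and there are a Banach space $\cH_*$ and a map $\zeta:\cQ\to\cH_*$ such that $(\zeta,W)$ is a global product structure for $\beta$.
\end{theorem}

\begin{proof}
By the implicit function theorem, $\beta$ is smooth with surjective derivative, so $\cB$ is open. For $b\in\cB$, let $\Gamma_b$ be the $L_2$ projection onto the span of the components of $\Delta u_b$, and let $\cH_b$ be its kernel in $\cD$. The map $b\mapsto\Gamma_b$ is smooth.

Apply Theorem~\ref{thm:product} with $W=1$ to the vector of means $\ip{u_b}{Q}$, which attains the value zero. For each $\theta\in\cD$ there is then a unique $a\in\R^d$ such that
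\[
R(b,\theta)=T_1^{-1}(\theta+a^\top\Delta u_b)
\]
has target $b$. By Lemma~\ref{lem:linear} and the implicit function theorem, $R$ is smooth on $\cB\times\cD$. Moreover $R(b,\cdot)$ maps $\cH_b$ bijectively onto $\{\beta=b\}$, with inverse $Q\mapsto(I-\Gamma_b)\Delta\log Q$.

It remains to identify the spaces $\cH_b$ with one another. The path $\gamma_b(t)=\beta(1-t+tR(b,0))$ runs in $\cB$ from $b_*=\beta(1)$ to $b$ and is smooth in $(b,t)$. Let $\Pi_t=\Gamma_{\gamma_b(t)}$ and $G_t=\dot\Pi_t\Pi_t-\Pi_t\dot\Pi_t$. Following \citet[Section~II.4]{kato1966}, solve the linear equation $\dot U_t=G_tU_t$, $U_0=I$, in the bounded operators on $\cD$. The solution is invertible and smooth in $b$. From $\Pi_t^2=\Pi_t$ we get $\dot\Pi_t=G_t\Pi_t-\Pi_tG_t$, so $U_t^{-1}\Pi_tU_t$ is constant. Thus $V_b=U_1$ maps $\cH_*=\cH_{b_*}$ onto $\cH_b$. Set
\[
\zeta(Q)=V_{\beta(Q)}^{-1}(I-\Gamma_{\beta(Q)})\Delta\log Q .
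\]
Then $(\beta,\zeta)$ is smooth, and its inverse is the smooth map $(b,h)\mapsto R(b,V_bh)$.
\end{proof}

Orthogonality cannot be added to this theorem. One mean and one ratio of means already obstruct it.

\begin{proposition}[No orthogonal nuisance]\label{prop:obstruction}
Let $K=1$ with $A_1$ trivial. Let $1,f_1,f_2,g$ be bounded and linearly independent, with $g\ge1$. The target $\beta=(\E f_1,\ \E f_2/\E g)$ satisfies Assumption~\ref{ass:implicit}. It has no orthogonal product structure, even locally, near a law at which $\mathrm{Cov}(f_1,f_2-\beta_2g)\neq0$.
\end{proposition}

\begin{proof}
Assumption~\ref{ass:implicit} holds with $u_b=(f_1-b_1,\ f_2-b_2g)$. Use the log-density modulo constants as a chart. The influence functions of $\beta$ span the same plane as the vector fields $\xi_1=f_1$ and $\xi_2=f_2-\beta_2g$. In an orthogonal structure the target scores span this plane. So $\xi_1$ and $\xi_2$ are tangent to the level sets of the nuisance, and so is their Lie bracket. But the bracket is
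\[
-\frac{\mathrm{Cov}(f_1,f_2-\beta_2g)}{\E g}\;g ,
\]
which is not in the span of $1$, $f_1$ and $f_2-\beta_2g$.
\end{proof}

For instance, take $Y$ uniform on $[0,1]$ and $(f_1,f_2,g)=(Y,Y^2,1+Y^3)$. The covariance is then $1/12-1/50$.

\section{Discussion}

For marginal causal parameters, product structure need not be assumed. It holds globally, and exactly one choice of nuisance makes it orthogonal. With that choice, influence functions, Neyman orthogonal estimating functions and likelihood scores are the same objects, and their first-order relationship is the derivative of the exact identity \eqref{eq:identity}. Beyond linear targets the two properties separate. Variation independence persists under Assumption~\ref{ass:implicit}, while orthogonality can fail.

The results have limits. Bounded log-densities exclude structural zeros and many models with unbounded outcomes. Regimes that depend on the unknown design are not covered. The likelihood also involves the covariate law. This law may be misspecified when the design is known, but our efficiency statement requires estimating it consistently. Finally, Theorem~\ref{thm:reverse} characterizes the targets that satisfy the exact identity. We have not classified those that have an orthogonal structure without satisfying it.

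\appendix

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Since $\log q_j$ is $\cF_{2j}$-measurable and $\lambda_{2j}W=W_j$,
\[
\lambda_{2k}(W\log Q)=W_k\sum_{j\le k}\log q_j+\sum_{j>k}\lambda_{2k}(W_j\log q_j).
\]
The terms with $j<k$ are $\cF_{2k-1}$-measurable, and $\lambda_{2k-1}\theta_k=0$. Therefore $T_W(Q)=\theta$ if and only if, for every $k$,
\[
W_k\log q_k+\sum_{j>k}\lambda_{2k}(W_j\log q_j)-\theta_k\quad\text{is $\cF_{2k-1}$-measurable}.
\]
As $W_k$ is $\cF_{2k-1}$-measurable, this is \eqref{eq:recursion}. It determines $q_K,\dots,q_1$ in turn, and each lies in $L_+$.

The recursion composes finitely many bounded linear maps, products, exponentials, and logarithms and reciprocals of functions bounded away from zero. Each of these operations is smooth on $L_\infty$, with derivatives bounded on the sets in question. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

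Call a bounded $\cF_{2k}$-measurable function $\sigma_k'$ a \emph{$k$-score} if $\lambda_{2k-1}(q_k\sigma'_k)=0$. Then $\cD$ is the set of functions $Q\sum_k\sigma'_k$ with each $\sigma_k'$ a $k$-score. One inclusion follows by differentiating $\prod_kq_k(1+t\sigma_k')$. The other follows by differentiating the logarithms of the factors of $Q+t\delta$, for $\delta\in\cD$. Each $\sigma_k$ in \eqref{eq:score} is a $k$-score, so $Qs_f\in\cD$.

Let $\delta=Q\sum_k\sigma_k'\in\cD$. Scores from different periods are uncorrelated under $WQ$, so
\[
\ip{Ws_f}{\delta}=\sum_k\E_Q[W_k\sigma_k\sigma'_k]=\sum_k\E_Q[(M_{2k}-M_{2k-1})\sigma_k']=\sum_k\E_Q[f\sigma'_k]=\ip{f}{\delta}.
\]
Hence $\Delta(Ws_f)=f$. The derivative of $T_W$ is $\delta\mapsto\Delta(W\delta/Q)$, which proves Part 1.

For Part 2, let $W^{(t)}Q^{(t)}$ be a regular submodel through $WQ$ with score $S$. By \eqref{eq:affine} we have $\ip{W^{(t)}}{Qs_f}=0$. Therefore
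\[
\ip{f}{Q^{(t)}-Q}=\ip{Ws_f}{Q^{(t)}-Q}
=\int s_f\,W^{(t)}Q^{(t)}\,d\lambda-\int s_f\,(W^{(t)}-W)(Q^{(t)}-Q)\,d\lambda .
\]
Because $s_f$ is bounded with mean zero, the first integral is $t\int s_fS\,WQ\,d\lambda+o(t)$. The map $p\mapsto(W,Q)$ is Lipschitz in $L_2$ on sets of uniformly bounded log-densities, so the second integral is $O(t^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Let $f\in F$ and $s=s_f$. By Lemma~\ref{lem:score},
\[
\ip{f}{\Sigma f}=\ip{Ws}{Qs}\ge c\|Ws\|_2^2\ge c\|\Delta(Ws)\|_2^2=c\|f\|_2^2 .
\]
Hence $\|f\|_2\le C\|\Sigma f\|_\infty$. In case (V) the space $F$ is finite-dimensional, and the lemma follows.

In case (M) we pass from $L_2$ to $L_\infty$ one variable at a time. Define the norms
\[
\|u\|_{(i)}=\big\|\E_\lambda[u^2\mid\cG_i]\big\|_\infty^{1/2},\qquad 0\le i\le 2K .
\]
Each $\lambda_j$ commutes with $\E_\lambda[\,\cdot\mid\cG_i]$. By Jensen's inequality it is a contraction for $\|\cdot\|_{(i)}$, so $\Delta$ has norm at most $2K$. Scale $f$ so that $\|\Sigma f\|_\infty\le1$, and put $N_i=\|f\|_{(i)}<\infty$. We have $N_0=\|f\|_2\le C$ and $N_{2K}=\|f\|_\infty$. We show by induction that $N_i\le C$.

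Suppose $N_j\le C$ for $j<i$. Since $f$ is $\cG$-measurable, $\lambda_jf^2=\E_\lambda[f^2\mid\cG_j]$. Hence $|M_j|\le C\lambda_j|f|\le C$ for $j<i$. Split $s=s'+s''$, where
\[
s'=\sum_{k:\,2k>i}\sigma_k+\frac{M_i}{W_{i/2}}
\]
and the last term is present only when $i$ is even. The remainder $s''$ involves only the $M_j$ with $j<i$, so $\|s''\|_\infty\le C$.

If $2k>i$, then $\cG_i\subset\cF_{2k-1}$, and so $\E_Q[f\sigma_k\mid\cG_i]=\E_Q[W_k\sigma_k^2\mid\cG_i]$. For even $i$ we also have $\E_Q[fM_i/W_{i/2}\mid\cG_i]=\E_Q[M_i^2/W_{i/2}\mid\cG_i]$. Summing these at most $K$ terms gives
\[
\E_Q[fs'\mid\cG_i]\ge c\,\E_Q[(s')^2\mid\cG_i].
\]
On the other hand, again because $f$ is $\cG$-measurable,
\[
\E_Q[fs\mid\cG_i]=\frac{\E_\lambda[f\,\Sigma f\mid\cG_i]}{\E_\lambda[Q\mid\cG_i]}\le CN_i,
\qquad\text{and}\qquad \big|\E_Q[fs''\mid\cG_i]\big|\le CN_i .
\]
Thus $\|s'\|_{(i)}^2\le CN_i$, and $\|s\|_{(i)}^2\le C(1+N_i)$. Since $f=\Delta(Ws)$, we obtain $N_i^2\le C(1+N_i)$. Hence $N_i\le C$, which completes the induction and proves $\|f\|_\infty\le C\|\Sigma f\|_\infty$.

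For surjectivity, let $\Sigma_t$ be the operator computed at the kernel $1-t+tQ$ and the design $1-t+tW$. It is norm-continuous in $t\in[0,1]$, it satisfies the estimate just proved with one constant, and $\Sigma_0=I$. If $\Sigma_t$ is invertible then $\|\Sigma_t^{-1}\|\le C$, so a Neumann series shows that $\Sigma_{t'}$ is invertible whenever $\|\Sigma_{t'}-\Sigma_t\|<1/C$. Finitely many such steps reach $t=1$. \qed

\subsection{Proof of Lemma~\ref{lem:apriori}}\label{app:apriori}

Let $Q=T_W^{-1}(h+f)$.

\textbf{Case (V).} Since $Q-Q^\circ\in\cH$ and $\|Q-Q^\circ\|_1\le2$,
\[
\int W(Q-Q^\circ)\log\frac{Q}{Q^\circ}\,d\lambda=\ip{h-T_W(Q^\circ)}{Q-Q^\circ}\le C .
\]
The inequality $|\log x|\le1+(x-1)\log x$ then gives $\|\log Q\|_1\le C$. Hence $\|f\|_1=\|\Delta(W\log Q)-h\|_1\le C$. All norms on $F$ are equivalent, so the claim follows.

\textbf{Case (M).} The kernel $\rho=\Gamma Q=\Gamma Q^\circ$ has $\|\log\rho\|_\infty\le B$. Its factors
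\[
\rho_k=\frac{\Gamma(q_1\cdots q_k)}{\Gamma(q_1\cdots q_{k-1})}
\]
therefore lie in $[e^{-2B},e^{2B}]$. Write $f=\sum_kf_k$ with $f_k=(\lambda_{2k}-\lambda_{2k-1})f$. We bound $f_k$ and $\log q_k$ by backward induction on $k$.

Suppose $\|\log q_j\|_\infty\le C$ for $j>k$. By \eqref{eq:recursion}, $q_k$ is proportional to $\exp(f_k/W_k)$ times a function lying between $c$ and $C$. Fix the values of $A_1,Y_1,\dots,Y_{k-1},A_k$ outside a null set. Then $f_k$ becomes a bounded function $\phi(y)$ of $Y_k$ alone, with mean zero under the reference measure $\nu$ of $Y_k$. The quantity $\tau=1/W_k\in[e^{-B},e^B]$ becomes a function of $X_1,\dots,X_{k-1}$. Put
\[
v(\tau)=\frac1\tau\log\int e^{\tau\phi}\,d\nu .
\]
Then $q_k$ lies within constant factors of $\exp\{\tau(\phi(y)-v(\tau))\}$. Now $\rho_k$ is an average of $q_k$ over the covariates, with weights that do not depend on $y$. So there is a probability measure $\kappa$ on $[e^{-B},e^B]$ such that
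\begin{equation}\label{eq:mixture}
c\le\int e^{\tau(\phi(y)-v(\tau))}\,\kappa(d\tau)\le C\qquad\text{for $\nu$-almost every $y$}.
\end{equation}
The measure $\kappa$ depends on the earlier factors, which are not yet controlled. The rest of the argument holds for every $\kappa$.

Let $\mu$ be a median of $v$ under $\kappa$. Where $\phi(y)\ge\mu$, restricting the integral in \eqref{eq:mixture} to $\{v\le\mu\}$ gives $\frac12\exp\{e^{-B}(\phi(y)-\mu)\}\le C$. Hence $\phi\le\mu+C_1$.

Next choose $\tau_1\in[e^{-B},e^B]$ with $v(\tau_1)\ge\mu$. By Jensen's inequality $v$ is nondecreasing, so $v(\tau)\ge\mu$ for $\tau\ge\tau_1$. For $\tau<\tau_1$,
\[
1\le\int e^{\tau_1(\phi-\mu)}\,d\nu\le e^{(\tau_1-\tau)C_1}\int e^{\tau(\phi-\mu)}\,d\nu=e^{(\tau_1-\tau)C_1}e^{\tau(v(\tau)-\mu)} .
\]
Thus $v\ge\mu-C_2$ throughout $[e^{-B},e^B]$. Where $\phi(y)\le\mu-C_2$, the lower bound in \eqref{eq:mixture} now gives $c\le\exp\{e^{-B}(\phi(y)-\mu+C_2)\}$. Hence $\phi\ge\mu-C_3$.

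So $\phi$ has oscillation at most $C_1+C_3$. It has mean zero, so $\|f_k\|_\infty\le C$. By \eqref{eq:recursion}, $\|\log q_k\|_\infty\le C$, which completes the induction. \qed

\section{Examples}

\subsection{Average Treatment Effect}

\paragraph{Setup.} Let $Z=(X,A,Y)$ with $A$ and $Y$ binary. This is the case $K=2$ with $A_1$, $Y_1$ and $X_2$ trivial. Let $q(x)$ be the covariate density, $\pi_a(x)=P(A=a\mid X=x)$ and $\mu_a(x)=\E[Y\mid X=x,A=a]$. The target is the pair $\beta_a=\E[\mu_a(X)]$ for $a=0,1$; in this example the subscript denotes the treatment arm.

\paragraph{Coordinates.} Use uniform reference measures for $A$ and $Y$, so that $W=2\pi_A(X)$. Adding $f=2t_A(Y-\tfrac12)$ to $T_W(Q)$ and applying \eqref{eq:recursion} gives the level set of the nuisance through a given law:
\begin{equation}\label{eq:ate}
\operatorname{logit}\mu_a^t=\operatorname{logit}\mu_a+\frac{t_a}{\pi_a},
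\qquad
q^t\ \propto\ q\prod_{a=0,1}\big(1-\mu_a+\mu_ae^{t_a/\pi_a}\big)^{\pi_a}.
\end{equation}
Accordingly, $\eta$ is equivalent to the three functions
\[
\pi_0\operatorname{logit}\mu_0,\qquad \pi_1\operatorname{logit}\mu_1,\qquad \log q+\sum_{a}\pi_a\log(1-\mu_a),
\]
each taken modulo an additive constant. The first formula in \eqref{eq:ate} is the usual inverse-propensity fluctuation of the outcome regression \citep{bangrobins2005,vdlrubin2006}. The second is the change in the covariate law that must accompany it.

\paragraph{Scores.} Direct differentiation of \eqref{eq:ate} shows that the score for $t_a$, at every $t$, is
\[
\frac{1\{A=a\}}{\pi_a(X)}\{Y-\mu_a^t(X)\}+\mu_a^t(X)-\beta_a(t).
\]
This is the augmented inverse probability weighted influence function. By Theorem~\ref{thm:product}, $t\mapsto\beta(t)$ is a diffeomorphism from $\R^2$ onto $(0,1)^2$ for every starting law. For the average treatment effect alone, set $t_1=-t_0$. The resulting coordinate submodels exist at every law in $\cP$. This includes laws with a constant treatment effect, which the construction in \citet[Appendix~C.1]{chen2026} excludes.

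\subsection{Structural Nested Mean Models}

\paragraph{Setup.} Let all variables take finitely many values, let $\lambda$ be uniform, and let $Y=Y_K\in\{0,1\}$. Write $H_k=(A_1,L_1,\dots,L_{k-1})$ and fix a reference treatment $0$. The additive blip parameters $b_k(h,a)$ of \citet{robins1994}, with $b_k(h,0)=0$, solve $\ip{u_b}{Q}=0$, where
\[
u_b^{k,h,a}=e_{k,h,a}\Big\{Y-\sum_{j\ge k}b_j(H_j,A_j)\Big\},\qquad
e_{k,h,a}=1\{H_k=h\}\big(1\{A_k=a\}-1\{A_k=0\}\big),
\]
for $a\ne0$. For multiplicative blips, replace the term in braces by $Y\exp\{-\sum_{j\ge k}b_j(H_j,A_j)\}$.

\paragraph{Assumption~\ref{ass:implicit}.} The equation indexed by $(k,h,a)$ involves only $b_k(h,a)$ and the blips of later periods. In $b_k(h,a)$ it has a unique root and a nonzero derivative. The system therefore has a unique solution and a nonsingular triangular Jacobian.

For linear independence, apply $I-\lambda_{2K-1}$ to a combination of the $\Delta u_b^{k,h,a}$ with coefficients $c_{k,h,a}$. In the additive case the result is $(Y-\frac12)\sum c_{k,h,a}e_{k,h,a}$. In the multiplicative case it has the same form, up to a positive common factor and a positive rescaling of each coefficient. The $e_{k,h,a}$ are linearly independent within each period and orthogonal across periods. So the result vanishes only if all the coefficients do.

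Theorem~\ref{thm:implicit} now gives, on either scale and for any number of periods, a smooth nuisance that ranges over a vector space and is variation independent of the full vector of blips. The multiplicative case was solved by a different construction in \citet{wang2023}. In the additive case the blips constrain one another, so $\cB$ is not a product of intervals. The theorem shows that no further constraint ties them to the nuisance.

\end{document}
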